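# Sufficient Conditions for Identifying Gaussian VAEs When Missingness Depends on All Features and Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

When data are missing not at random (MNAR), a generative model can fit the observed entries exactly and still impute from the wrong distribution. Ma and Zhang stated an identifiability theorem for this setting, which does not hold under their assumptions. We prove two replacements for variational autoencoders (VAEs) with a conditional Gaussian prior and known Gaussian noise. The missing mechanism may depend on all features and latent variables, with no parametric form. It must not depend directly on the auxiliary variable, and certain observation probabilities must decay more slowly than every exponential. The fitted latent dimension must not exceed the true dimension $H$.

The first result treats smooth network decoders that are injective on observable blocks and satisfy rank and convex-hull conditions. Here $2H+2$ generic auxiliary values suffice, whereas $2H+1$ do not. The second treats Lipschitz, possibly non-injective decoders of rank $H$ at one point. It requires prior means and variances with a joint density, and one further condition on the prior networks or the decoder. Neither result needs complete cases or a generic mechanism.

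## 1 Introduction

Imputation with a generative model is justified only if the incomplete records determine the distribution of the complete ones. Whether they do depends on why entries are missing.

Following Rubin [1], missingness can be independent of the data (MCAR), determined by the observed entries (MAR), or neither (MNAR). The first two mechanisms can be ignored in likelihood inference. The third cannot, and its causes often occur together. A laboratory result may be absent because of its own value, because of other results, and because of the patient's unrecorded health.

Ma and Zhang [2] allowed all these causes in their model GINA. Their Proposition 1 asserts that complete-data identifiability and positivity imply identifiability under MNAR. This implication is false (Section 2.2). Other results for flexible models forbid some of the causes. For example, the recent theorem of Xie, Xue and Wang [3] excludes self-masking, excludes dependence on the latent variable that generates the data, and requires complete cases.

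We keep all the causes and use the Gaussian prior and known Gaussian noise of the VAE instead. Throughout, the auxiliary variable acts only through the latent variable. The positive results assume subexponential overlap (Definition 2.1) and a fitted latent dimension of at most $H$. There are three contributions.

- We identify the prior and the decoder for smooth networks that are injective on observable blocks, when the true decoder has full rank and a *cap* on each block (Section 3.1). A discrete auxiliary variable with $2H+2$ generic priors is enough.
- When the prior parameters have a joint density, we remove injectivity and all restrictions on the fitted decoder and mechanism (Section 3.2). One observable block must have a Lipschitz decoder of rank $H$ at some point. We also need either standard log-variance networks or a cap.
- We show that the number $2H+2$ and the subexponential rate are sharp. We also show that finitely many auxiliary values do not suffice for general nonparametric decoders (Section 3.3).

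## 2 Background

### 2.1 Problem setting

**Basic notation.** The features are $X\in\mathbb R^D$ and the mask is $R\in\{0,1\}^D$, with $R_d=1$ if $X_d$ is observed. We see $(U,R,X_{\rm obs})$, where $U$ is a fully observed auxiliary variable. A *block* is a nonempty set $S\subset\{1,\dots,D\}$, and a subscript $S$ selects its coordinates.

Let $\varphi$ be the standard Gaussian density in any dimension. For $\zeta=(\mu,v)\in\Theta_H=\mathbb R^H\times(0,\infty)^H$, let $g_\zeta$ be the density of $N(\mu,\operatorname{diag}v)$. We write
$$g_\zeta(z)=e^{\eta\cdot t(z)-\Lambda(\eta)},\qquad t(z)=(z_i,z_i^2)_{i\le H},\qquad \eta=(\mu_i/v_i,\,-1/(2v_i))_{i\le H}.$$

**Data setting G.** A model consists of a dimension $H$ and Borel maps $\zeta,f,\pi$, with
$$Z\mid U=u\ \sim\ p_u:=g_{\zeta(u)},\qquad X\mid Z,U\ \sim\ N(f(Z),I),\qquad R\mid X,Z,U\ \sim\ \pi(\cdot\mid X,Z).$$
Known noise variances have been scaled to one. This is GINA with a Gaussian prior, except that the entries of $R$ need not be conditionally independent.

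**Problem setting.** Unprimed symbols refer to the ground truth, and primed symbols to a fitted model of the same form. The two are *equivalent* if they give the same law of $(U,R,X_{\rm obs})$. If the fitted class contains the truth, the equivalent models are exactly the population maximum likelihood (ML) solutions, because the likelihood deficit is a Kullback–Leibler divergence.

We ask when equivalence implies $p'(x\mid u)=p(x\mid u)$. The latent variable can only be recovered up to a *relabelling* $T(z)=Az+b$, where $A$ is a permutation matrix times an invertible diagonal matrix.

**Definition 2.1 (Subexponential overlap).** Let
$$\rho_S(x,z)=P(R_d=1\text{ for all }d\in S\mid X_S=x,Z=z),$$
computed by integrating $\pi$ over the other features. The block $S$ is *tail-observable* if, for almost every $z$,
$$\log\rho_S(x,z)=o(|x|)\qquad\text{as }|x|\to\infty.\tag{1}$$

No uniformity in $z$ is required. In particular, a bound $\rho_S(x,z)\ge c(z)>0$ is enough.

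### 2.2 Challenges in MNAR imputation

Proposition 1 of [2] assumes a correctly specified model (A1), complete-data identifiability on blocks (A2), and positivity (A3). Its proof obtains $p(X_O)$ by summing $p(X_O,R)$ over $R$. That sum includes masks under which $X_O$ is not observed, so the data do not determine it.

Example 3 of Miao, Ding and Geng [4] already shows that the step cannot be repaired under A1–A3. The following two models give the same observed law:

- $X\sim N(1,1)$ with $\operatorname{logit}P(R=1\mid x)=x-3/2$;
- $X\sim N(2,1)$ with $\operatorname{logit}P(R=1\mid x)=3/2-x$.

Proposition 3(b) below shows that the failure persists for an identifiable VAE [5], even with mechanisms arbitrarily close to a fair coin.

## 3 Establishing identifiability under MNAR

### 3.1 Sufficient conditions for network decoders

An extreme observation in direction $w$ comes from latent points at which $w\cdot f$ is nearly maximal. A mechanism satisfying (1) cannot change this. The following condition keeps those points from escaping to infinity.

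**Definition 3.1 (Cap).** A continuous map $f_O:\mathbb R^H\to\mathbb R^O$ has a *cap* if there is a nonempty open set $W\subset\mathbb R^O$ such that, for each $w\in W$, some superlevel set $\{z:w\cdot f_O(z)>\tau\}$ is nonempty and bounded.

Section 4 gives examples.

**Model assumption B1.** The decoders $f$ and $f'$ are feed-forward networks with activations among identity, tanh, sigmoid, softplus and SiLU. Their architectures may differ.

**Assumption B2.** The features are covered by blocks $O$ with these properties:

1. $O$ is tail-observable in both models.
2. $f_O$ and $f'_O$ are injective.
3. $f_O$ has a cap, and its Jacobian has rank $H$ everywhere.

Different blocks need never be observed together.

**Assumption B3.** There is no $\delta\ne0$ for which $\delta\cdot\eta(U)$ or $E[e^{\delta\cdot t(Z)}\mid U]$ is almost surely a finite constant.

The first half is the variability condition of identifiable VAEs. The second prevents the mechanism from hiding a tilt shared by all the priors.

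**Proposition 1 (Identifiability with network decoders).** *Let two models in setting G be equivalent, with $H'\le H$, and assume B1–B3. Then $H'=H$, and there is a relabelling $T$ such that $f'=f\circ T$ and $TZ'\mid U=u$ has density $p_u$ for almost every $u$. In particular, $p'(x\mid u)=p(x\mid u)$ for almost every $u$.*

**Lemma 1.** *Assumption B3 holds in each of the following cases.*

*(a) $U$ takes $N\ge2H+2$ values, and the $N$ priors avoid a Lebesgue-null subset of $\Theta_H^N$.*

*(b) $U$ is a scalar with a density, $\mu_i(u)=a_iu+b_i$ and $\log v_i(u)=c_iu+d_i$, where the $a_i$ are nonzero and the $c_i$ are distinct and nonzero.*

See Appendices B and C for the proofs.

**Imputation.** Every ML solution covered by Proposition 1 has the correct conditional law of any set of features given the others and $U$. This is the imputation target of [2]. We make no claim about the law conditioned additionally on the whole mask.

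### 3.2 Relaxing the assumptions on the decoder

A richer auxiliary variable allows us to dispense with analytic and injective decoders.

**Assumption C1.** The random vector $\zeta(U)$ has a Lebesgue density on $\Theta_H$.

**Assumption C2.** In the true model, every single feature is tail-observable. There is also a tail-observable block $O$ such that $f_O$ is Lipschitz and, at some point, is differentiable with rank $H$.

**Assumption C3.** At least one of the following holds.

(i) $U$ has a density on $\mathbb R^m$, and $\log v$ and $\log v'$ are feed-forward networks with activations among identity, ReLU, leaky ReLU, ELU, tanh, sigmoid, SiLU and GELU.

(ii) The map $f_O$ in C2 has a cap.

**Proposition 2 (Identifiability with unrestricted fitted decoder and mechanism).** *Let two models in setting G be equivalent, with $H'\le H$, and assume C1–C3. Then $H'=H$. For almost every $u$ there is a relabelling $T$ such that $TZ'\mid U=u$ has density $p_u$, and*
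$$f'(z)=f(Tz),\qquad \rho'_S(x,z)=\rho_S(x,Tz)$$
*almost everywhere, for every block $S$. In particular, $p'(x\mid u)=p(x\mid u)$ for almost every $u$.*

See Appendix D for the proof.

**Remark.** The fitted decoder and mechanism need only be measurable. Under C3(ii), the same is true of both prior maps. A feature outside $O$ need never be observed together with another feature, yet the whole joint law is identified.

### 3.3 Limits of the conditions

**Proposition 3 (Sharpness).**

*(a) Let $U$ take $2H+1$ values. For a nonempty open set of choices of the true priors, and every continuous injective $f$, there are equivalent models with decoder $f$ and all blocks tail-observable such that $p'(x\mid u)\ne p(x\mid u)$.*

*(b) Let $U$ take finitely many values, and let the true mask be uniform and independent of everything else. Let $f$ be continuous, with some point of its image in the interior of the convex hull of that image. Then there are arbitrarily small, smooth, compactly supported perturbations of $f$ that change $E[X\mid U]$ and give an equivalent model. This model has the same priors and a mechanism arbitrarily close to uniform.*

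*(c) For every $a>0$, Propositions 1 and 2 become false if (1) is weakened to $\log\rho_S(x,z)\ge-a|x|-C(z)$.*

*(d) Proposition 2 becomes false if either $H'\le H$ or C3 is omitted.*

See Appendix E for the proof. The complete-data theorem of [5] uses $2H+1$ auxiliary values for this prior. By Lemma 1(a) and part (a), Proposition 1 needs exactly one more.

In part (b), take $H=D=1$ and $f(z)=z$. The perturbed decoders form a one-parameter family of diffeomorphisms, and the complete-data mean identifies the parameter. Thus A1–A3 of [2] hold while their conclusion fails, for any finite collection of priors.

## 4 Consequences for GINA

**The missing model.** Suppose the indicators are conditionally independent, with logits that are affine functions of a tanh hidden layer. The logits are bounded, so every block is tail-observable for all values of the weights. Logits that are linear in $x$ are in general not covered.

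**The prior.** Lemma 1(b) covers a linear network that maps one continuous input to the means and log-variances. A linear network of rank $2H$, applied to an input with a density, satisfies C1 and C3(i).

**The decoder.** Consider
$$f_O(z)=W_2\operatorname{softplus}(W_1z+b_1)+b_2,$$
where $W_2$ is injective and the rows of $W_1$ positively span $\mathbb R^H$. This map is injective and has full rank. It has a cap because $w\cdot f_O(z)\to-\infty$ as $|z|\to\infty$ whenever all entries of $W_2^\top w$ are negative.

A tanh example with $H+1$ outputs is
$$f_O(z)=\Big(\tanh z_1,\dots,\tanh z_H,\ \sum_i[\tanh(z_i+1)-\tanh(z_i-1)]\Big).$$
Outside $[-1,1]^H$, the last coordinate is bounded away from its maximum. Since $f_O$ is bounded, this gap persists for nearby directions $w$.

## 5 Related work

Nonparametric identification under MNAR usually restricts the parents of the indicators. This includes graphical criteria [6], no self-censoring [7], its latent version [3], and self-censoring under completeness [8]. Miao et al. [4] instead give the mechanism a parametric form. Our results make neither restriction. They do not contain these results, since we assume Gaussian structure and an auxiliary variable.

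Nonparametric shadow-variable methods [9, 10] assume $U\perp R\mid X$ and completeness. The first condition generally fails here because $R$ depends on $Z$. The second fails when $U$ is finite and $X$ is continuous.

Using extreme outcomes to remove selection is known as identification at infinity [11]. T. Ma et al. [12] showed that a single Gaussian mean can be estimated consistently under arbitrary selection with overlap, and Verchand et al. [13] study the high-dimensional problem. Here the mean is an unknown nonlinear function of a latent variable whose prior is also unknown.

Three ingredients of the proofs come from earlier work. The passage from likelihood ratios to latent coordinates is due to Khemakhem et al. [5] and Sorrenson et al. [14]. The computation in Lemma 4 is an analogue, with several time variables, of the classification of maps preserving the heat equation [15]. Continuing a network into the complex plane outside a countable set follows Fefferman [16].

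## 6 Conclusion

We have given two sets of conditions, B1–B3 and C1–C3, under which a Gaussian VAE with no surplus latent dimensions is identified although missingness depends on all features and latent variables. The results concern population likelihoods. They rely on Gaussian tails and give no finite-sample rate.

## References

[1] D. Rubin. Inference and missing data. *Biometrika*, 1976.

[2] C. Ma and C. Zhang. Identifiable generative models for missing not at random data imputation. *NeurIPS*, 2021. Also European patent application 21191394.2.

[3] H. Xie, F. Xue and X. Wang. Identifiable deep latent variable models for MNAR data. arXiv:2603.24771, 2026.

[4] W. Miao, P. Ding and Z. Geng. Identifiability of normal and normal mixture models with nonignorable missing data. *JASA*, 2016. Numbering follows arXiv:1509.03860.

[5] I. Khemakhem, D. Kingma, R. Monti and A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*, 2020.

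[6] R. Nabi, R. Bhattacharya and I. Shpitser. Full law identification in graphical models of missing data: completeness results. *ICML*, 2020.

[7] D. Malinsky, I. Shpitser and E. Tchetgen Tchetgen. Semiparametric inference for non-monotone missing-not-at-random data: the no self-censoring model. arXiv:1909.01848.

[8] Y. Li, W. Miao, I. Shpitser and E. Tchetgen Tchetgen. A self-censoring model for multivariate nonignorable nonmonotone missing data. arXiv:2207.08535.

[9] X. D'Haultfœuille. A new instrumental method for dealing with endogenous selection. *J. Econometrics*, 2010.

[10] W. Miao, L. Liu, E. Tchetgen Tchetgen and Z. Geng. Identification, doubly robust estimation, and semiparametric efficiency theory of nonignorable missing data with a shadow variable. arXiv:1509.02556.

[11] X. D'Haultfœuille and A. Maurel. Another look at the identification at infinity of sample selection models. *Econometric Theory*, 2013.

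[12] T. Ma, K. Verchand, T. Berrett, T. Wang and R. Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704.

[13] K. Verchand, A. Pensia, S. Haque and R. Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.

[14] P. Sorrenson, C. Rother and U. Köthe. Disentanglement by nonlinear ICA with general incompressible-flow networks. *ICLR*, 2020.

[15] K. Shimomura. The determination of caloric morphisms on Euclidean domains. *Nagoya Math. J.*, 2000.

[16] C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 1994.

[17] A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 1996.

[18] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

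## Appendix A. Tail estimates

Let $K(\cdot\mid z)$ be the law of $(R,X_{\rm obs})$ given $Z=z$, and put $P_\zeta=\int K(\cdot\mid z)g_\zeta(z)\,dz$. Equivalence means that $P_{\zeta(u)}=P'_{\zeta'(u)}$ for all $u$ in a set $\mathcal U_0$ of probability one.

The kernel $K$ determines the subprobability density of $X_S$ on the event that $S$ is observed:
$$k^S_x(z)=\varphi(x-f_S(z))\,\rho_S(x,z).$$

**Lemma 2.** *Let $w\in\mathbb R^S\setminus\{0\}$ and $|x_n-nw|\le1$. Put $\ell_n(z)=k^S_{x_n}(z)/\varphi(x_n)$.*

*(a) For every $z$, $\ell_n(z)\le\sqrt e\,e^{nw\cdot f_S(z)}$.*

*(b) If (1) holds at $z$, then $n^{-1}\log\ell_n(z)\to w\cdot f_S(z)$.*

*(c) If $\nu$ is a finite measure, (1) holds $\nu$-almost everywhere and $\nu\{w\cdot f_S>\tau\}>0$, then $e^{-n\tau}\int\ell_n\,d\nu\to\infty$.*

*Proof.* We have $\ell_n=\exp(x_n\cdot f_S-|f_S|^2/2)\rho_S(x_n,\cdot)$, which gives (b). Part (a) follows from $\rho_S\le1$ and $|f_S|-|f_S|^2/2\le1/2$. Part (c) follows from (b) and Fatou's lemma. ∎

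Since $x_n$ may lie anywhere in a unit ball, we always choose it outside the null sets on which the density identities in use fail. We also use repeatedly that a nonzero real-analytic function on a connected open set has a null zero set.

## Appendix B. Proof of Proposition 1

The networks in B1 are real-analytic and definable in the real exponential field, which is o-minimal [17]. We use the following facts about definable sets [18, Chapter 4]:

- Definable maps do not increase dimension, and definable injections preserve it.
- A nonempty definable set $\Gamma$ satisfies $\dim(\overline\Gamma\setminus\Gamma)<\dim\Gamma$.
- A definable subset of $\mathbb R^H$ of dimension less than $H$ is null.

Fix a block $O$ from B2 and a point $u_0\in\mathcal U_0$. For $u\in\mathcal U_0$ and almost every $x$,
$$q_u(x):=\int p_u(z)\,k^O_x(z)\,dz=\int p'_u(z')\,k'^{\,O}_x(z')\,dz'.\tag{2}$$

**Step 1: matching the maximizers.** Let $h(w)=\sup_z w\cdot f_O(z)$, and define $h'$ in the same way. If $h'(w)<\tau<h(w)$, then parts (a) and (c) of Lemma 2 contradict (2). By symmetry, $h=h'$.

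The convex function $h$ is finite on the open set $W$ of Definition 3.1, so it is differentiable almost everywhere there. Fix such a point $w\ne0$. If $w\cdot f_O(z_k)\to h(w)$, then for every vector $e$ and small $s>0$,
$$\limsup_k\ e\cdot f_O(z_k)\le\frac{h(w+se)-h(w)}s.$$
Letting $s\downarrow0$ shows that $f_O(z_k)\to\nabla h(w)$. The same holds for maximizing sequences of $w\cdot f'_O$.

By the cap condition, maximizing sequences of $w\cdot f_O$ are bounded. By injectivity they all converge to one point $z_w$, which satisfies $f_O(z_w)=\nabla h(w)$ and $Df_O(z_w)^\top w=0$.

Because $f_O$ has full rank, the set $\{(z,w):Df_O(z)^\top w=0\}$ is a smooth vector bundle over $\mathbb R^H$ of total dimension $|O|$. Its smooth projection to $w\in\mathbb R^O$ sends null sets to null sets. Therefore
$$\text{if }N\subset\mathbb R^H\text{ is null, then }\{w:z_w\in N\}\text{ is null.}\tag{3}$$

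Next, consider the $H'$-dimensional definable set
$$\Gamma=\big\{\big(z'/\sqrt{1+|z'|^2},\ f'_O(z')\big):z'\in\mathbb R^{H'}\big\}.$$
Let $L$ be the projection of $\overline\Gamma\setminus\Gamma$ to $\mathbb R^O$. It contains every finite limit of $f'_O(z'_k)$ with $|z'_k|\to\infty$, and $\dim L<H'\le H$. Hence $f_O^{-1}(L)$ is null, and (3) gives $\nabla h(w)\notin L$ for almost every $w\in W$.

For these $w$, maximizing sequences of $w\cdot f'_O$ are also bounded. They converge to the unique point $z'_w$ with
$$f'_O(z'_w)=f_O(z_w).\tag{4}$$
By (3) again, the corresponding points $z_w$ form a set $\mathcal Z$ that is not null.

**Step 2: removing the mechanism.** Let $V$ be an open neighbourhood of $z_w$. By Step 1 we can choose $\tau$ with $\sup_{V^c}w\cdot f_O<\tau<h(w)$. Lemma 2 then gives
$$\int_{V^c}p_u\ell_n=o\Big(\int_Vp_u\ell_n\Big)$$
for each $u$. So all limit points of $q_u(x_n)/q_{u_0}(x_n)$ lie between the infimum and the supremum of $p_u/p_{u_0}$ on $V$. Shrinking $V$, and repeating the argument in the fitted model, yields
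$$\frac{p_u(z_w)}{p_{u_0}(z_w)}=\frac{p'_u(z'_w)}{p'_{u_0}(z'_w)}\qquad(u\in\mathcal U_0).\tag{5}$$

**Step 3: identifying the coordinates.** By B3, the vectors $\eta(u)-\eta(u_0)$ with $u\in\mathcal U_0$ span $\mathbb R^{2H}$. Taking logarithms in (5) gives $t(z_w)=M\,t(z'_w)+b$ for a fixed $2H\times2H'$ matrix $M$ and a fixed vector $b$. Since $\mathcal Z$ is not null, $t(\mathcal Z)$ lies in no affine hyperplane. Thus $H'=H$ and $M$ is invertible.

It follows that $z'_{w,j}=Q_j(z_w)$ and $(z'_{w,j})^2=\tilde Q_j(z_w)$, where the polynomials $1,Q_j,\tilde Q_j$ form a basis of the span of $1,z_i,z_i^2$. The identity $Q_j^2=\tilde Q_j$ holds on $\mathcal Z$, and hence everywhere. Comparing degrees shows that $Q_j$ is affine. As $\tilde Q_j$ has no mixed terms, $Q_j$ involves only one coordinate. The basis property forces these coordinates to be distinct and the slopes to be nonzero.

Thus $z_w=Tz'_w$ for a relabelling $T$. By (4) and analyticity, $f'_O=f_O\circ T$ everywhere.

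**Step 4: identifying the priors.** Replace $Z'$ by $TZ'$. By analyticity, (5) now holds at every $z$. Hence $p'_u=p_u\,e^{\delta\cdot t-a}$, where $\delta$ and $a$ do not depend on $u$. Integration gives $E[e^{\delta\cdot t(Z)}\mid U]=e^a$ almost surely. By B3, $\delta=0$, and so $p'_u=p_u$.

Finally, suppose two blocks give relabellings $T_1$ and $T_2$. Then $G=T_1T_2^{-1}$ preserves the law $p_u$ for each $u\in\mathcal U_0$, so it preserves each function $p_u/p_{u_0}$. The spanning property gives $t(Gz)=t(z)$, whence $T_1=T_2$. The blocks cover all features, so $f'=f\circ T$. ∎

## Appendix C. Proof of Lemma 1

**(a)** Almost every tuple $(\eta_1,\dots,\eta_N)$ affinely spans $\mathbb R^{2H}$, which is the first half of B3. The second half fails exactly when there are $\delta\ne0$ and $a$ such that all $\eta_j+\delta$ are admissible natural parameters and
$$\Lambda(\eta_j+\delta)-\Lambda(\eta_j)=a,\qquad j=1,\dots,N.\tag{6}$$
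By strict convexity, $\nabla\Lambda(\eta_j+\delta)\ne\nabla\Lambda(\eta_j)$. The solutions $(\delta,a,\eta_1,\dots,\eta_N)$ therefore form a manifold of dimension $2H+1+2HN-N$. This is less than $2HN$, so the projection to $(\eta_1,\dots,\eta_N)$ is null.

**(b)** The first half of B3 follows from the linear independence of the functions $1$, $e^{-c_iu}$ and $ue^{-c_iu}$. For $\delta=(\alpha_i,\beta_i)_i$, on the interval where the expectation is finite,
$$\log E[e^{\delta\cdot t(Z)}\mid U=u]=\sum_i\left[-\tfrac12\log(1-2\beta_iv_i)+\frac{\alpha_i^2v_i/2+\alpha_i\mu_i+\beta_i\mu_i^2}{1-2\beta_iv_i}\right].$$
Suppose this is almost surely constant. Its derivative in $u$ extends meromorphically to $\mathbb C$ and vanishes identically.

If $\beta_i\neq0$, then $1-2\beta_iv_i(u)$ has a complex zero. At that zero the logarithmic terms contribute a negative residue to the derivative, while the derivatives of the fractions have no residue. This is impossible, so $\beta=0$. Differentiating twice now gives $\sum_i\alpha_i^2c_i^2v_i=0$, so $\alpha=0$. ∎

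## Appendix D. Proof of Proposition 2

We first show that the observed law detects every polynomial perturbation of degree at most four of a typical prior. The heat equations satisfied by $g_\zeta$ then determine the prior up to a variance offset. Finally we remove the offset.

### D.1 Polynomial perturbations

**Lemma 3.** *Assume C2. For $\zeta$ outside a closed null subset of $\Theta_H$, no nonzero polynomial $Q$ of degree at most four satisfies*
$$\int Q(z)g_\zeta(z)K(\cdot\mid z)\,dz=0.$$

*Proof.* Let $(Q_a)$ be a basis of these polynomials. The assertion holds at $\zeta$ exactly when, for some events $E_b$,
$$\det\Big[\int Q_a(z)g_\zeta(z)K(E_b\mid z)\,dz\Big]_{a,b}\ne0.$$
This determinant is analytic in $\zeta$, so it suffices to find one such $\zeta$.

Suppose there is none. Translate $z$ and $x$ so that $f_O(0)=0$ and $J=Df_O(0)$ has rank $H$. Take the priors $N(0,I/n)$. There are polynomials $Q^{(n)}$ of degree at most four, with unit coefficient norm, such that
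$$\int Q^{(n)}(z)\,e^{-n|z|^2/2}\,k_x^O(z)\,dz=0\quad\text{for almost every }x.\tag{7}$$
Along a subsequence, $Q^{(n)}\to Q\ne0$. Let $Q_{\rm low}$ be the lowest nonzero homogeneous part of $Q$. After a change of sign, $Q_{\rm low}>0$ on a closed ball $\bar B(\theta,r)$ with $0<r<|\theta|$. Choose $w$ with $J^\top w=\theta$, and put
$$G_\epsilon(z)=\epsilon\,w\cdot f_O(z)-|z|^2/2.$$
As $\epsilon\downarrow0$,
$$\epsilon^{-2}G_\epsilon(\epsilon y)\to(|\theta|^2-|y-\theta|^2)/2$$
locally uniformly in $y$. By the Lipschitz bound, the left side is at most $-|y|^2/4$ outside a ball that does not depend on $\epsilon$.

Fix a sufficiently small $\epsilon$, and set $B=\epsilon\bar B(\theta,r)$ and $\tau=\epsilon^2(|\theta|^2/2-r^2/4)$. Then
$$Q>0\text{ on }B,\qquad G_\epsilon>\tau\text{ on }\epsilon\bar B(\theta,r/2),\qquad G_\epsilon\le\tau\text{ off }B.$$
Apply Lemma 2 in the direction $\epsilon w$. By (7), $e^{-n\tau}\int Q^{(n)}e^{-n|z|^2/2}\ell_n\,dz=0$.

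On $B$, the polynomials $Q^{(n)}$ are eventually bounded below by a positive constant. By Lemma 2(b) and Fatou's lemma, the contribution of $B$ tends to $+\infty$. By Lemma 2(a), the contribution of $B^c$ is at most
$$\sqrt e\int_{B^c}|Q^{(n)}|\,e^{n(G_\epsilon-\tau)}\,dz\le\sqrt e\int|Q^{(n)}|\,e^{G_\epsilon-\tau}\,dz$$
in absolute value, which is bounded in $n$. This is a contradiction. ∎

### D.2 Identification up to a variance offset

**Lemma 4.** *Assume equivalence, C1, C2 and $H'\le H$. Then $H'=H$. Up to probability zero, the values of $U$ are covered by countably many sets of positive probability, each with the following property. After a relabelling of $Z'$, there is $c\in\mathbb R^H$ such that $\zeta'(u)=(\mu(u),v(u)+c)$ on that set, and*
$$P_{(\mu,v)}=P'_{(\mu,v+c)}\qquad\text{for all }\mu\text{ and all }v\text{ with }v>0,\ v+c>0.\tag{8}$$

*Proof.* Each nonzero directional derivative of $g_\zeta$ in $\zeta$ is $g_\zeta$ times a nonzero polynomial of degree at most two. By Lemma 3, there are events $E_1,\dots,E_{2H}$ such that $F(\zeta)=(P_\zeta(E_b))_b$ has invertible Jacobian at one point, and hence almost everywhere. Define $F'$ from $P'$ with the same events.

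By C1, the vector $F(\zeta(U))=F'(\zeta'(U))$ has a density on $\mathbb R^{2H}$. If $H'<H$, the range of $F'$ would be null, so $H'=H$. By Sard's theorem, both Jacobians are almost surely invertible at $(\zeta(U),\zeta'(U))$.

Near any such pair, the equation $F(\zeta)=F'(\zeta')$ defines a graph $\zeta=\Phi(\zeta')$, where $\Phi$ is an analytic diffeomorphism defined on an open box. Countably many graphs cover all such pairs. Fix one that contains $(\zeta(U),\zeta'(U))$ with positive probability. By C1, the identity $P_{\Phi(\zeta')}=P'_{\zeta'}$ holds on a set of positive measure. By analyticity it holds on the whole box.

The operators $\mathcal L_j=\partial_{v'_j}-\frac12\partial^2_{\mu'_j}$ annihilate $g_{\zeta'}$, and hence $P'_{\zeta'}$. On the other hand, $\mathcal L_jg_{\Phi(\zeta')}$ is $g_{\Phi(\zeta')}$ times a polynomial in $z$ of degree at most four. Lemma 3 and continuity give $\mathcal L_jg_{\Phi(\zeta')}=0$ throughout the box.

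Write $\Phi=(m,s)$ and integrate this identity against $e^{y\cdot z}$. With $\psi=y\cdot m+\frac12\sum_is_iy_i^2$, we obtain
$$2\,\partial_{v'_j}\psi=\partial^2_{\mu'_j}\psi+(\partial_{\mu'_j}\psi)^2\qquad(y\in\mathbb R^H).$$
The terms of degree four in $y$ give $\partial_{\mu'_j}s_i=0$. The terms of degrees two and one then give
$$\partial_{\mu'_j}m_i\,\partial_{\mu'_j}m_k=0\ \ (i\ne k),\qquad(\partial_{\mu'_j}m_i)^2=\partial_{v'_j}s_i,\qquad2\,\partial_{v'_j}m_i=\partial^2_{\mu'_j}m_i.$$
By the middle identity and continuity, $\partial_{\mu'_j}m_i$ does not depend on $\mu'$. By the last identity, $m$ does not depend on $v'$. Thus $m=A\mu'+b$.

The matrix $A$ is invertible because $D\Phi$ is, and the first identity leaves one nonzero entry in each column. So $T(z')=Az'+b$ is a relabelling. Finally, the middle identity gives $s_i=\sum_jA_{ij}^2v'_j-c_i$ for constants $c_i$. After replacing $Z'$ by $TZ'$, equation (8) holds on an open set. It extends by analyticity to the stated convex domain. ∎

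For the rest of the proof, fix one of these sets and its relabelling.

### D.3 The offset satisfies $c\le0$

**Under C3(i).** Each listed activation agrees, on either open half-line, with a function meromorphic on $\mathbb C$. We first cover almost all of $\mathbb R^m$ by countably many balls on which every unit of both networks is constant or uses a single such function. This follows by induction over the units, since an analytic pre-activation either vanishes identically or has a locally constant sign off a closed null set.

Some ball meets our set with positive probability. On that ball $v'_i=v_i+c_i$ by analyticity, and $v_i$ is nonconstant by C1. Restrict $\lambda=\log v_i$ and $\tilde\lambda=\log v'_i$ to a line segment on which $\lambda$ is nonconstant.

Both functions extend holomorphically to $\mathbb C\setminus E$ for a closed countable set $E$. Indeed, each unit with a nonconstant pre-activation adds to the exceptional set only the preimages of poles, which are discrete and closed in the current domain. The set $\mathbb C\setminus E$ is connected, so $e^{\tilde\lambda}=e^\lambda+c_i$ there.

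Suppose $c_i\ne0$. Let $E^*\subset E\cup\{\infty\}$ consist of the points near which $\lambda$ and $\tilde\lambda$ do not both extend holomorphically. It is compact and countable, so if it is nonempty it has an isolated point.

On a punctured disc around that point, $e^\lambda$ omits the values $0$ and $-c_i$. By the great Picard theorem, $e^\lambda$ is meromorphic at the point, and so is $e^{\tilde\lambda}$. Their orders there are the residues of $d\lambda$ and $d\tilde\lambda$, which vanish because $\lambda$ and $\tilde\lambda$ are single-valued. Hence both logarithms extend, a contradiction.

So $E^*$ is empty, and $\lambda$ is holomorphic on the Riemann sphere. It is then constant, which is again a contradiction. Thus $c=0$.

**Under C3(ii).** Choose $w$ and $\tau$ such that $B=\{w\cdot f_O>\tau\}$ is nonempty and bounded. Fix $v>0$ with $v+c>0$, a coordinate $i$, and $s>0$. By (8), we can choose $x_n$ so that, for $a\in\{-s,0,s\}$,
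$$I_n(a):=\int g_{(ae_i,v)}\,\ell_n=\int g_{(ae_i,v+c)}\,\ell'_n.$$
Applying the Cauchy–Schwarz inequality to the second expression gives
$$I_n(s)I_n(-s)\ge e^{-s^2/(v_i+c_i)}I_n(0)^2.$$
By Lemma 2, restricting the first expression to $B$ changes it by a factor $1+o(1)$. Since $B$ is bounded,
$$\limsup_n\frac{I_n(\pm s)}{I_n(0)}\le e^{-s^2/(2v_i)+Cs},$$
with $C$ independent of $s$. Therefore $s^2/v_i-2Cs\le s^2/(v_i+c_i)$ for all $s>0$, which forces $c_i\le0$.

### D.4 Completion of the proof

Let $\xi\sim N(0,\operatorname{diag}(-c))$, which may be degenerate. Gaussian convolution is injective on bounded functions. Applying this to (8), over a countable generating algebra of events, gives
$$K'(\cdot\mid z)=E\,K(\cdot\mid z+\xi)\quad\text{for almost every }z.\tag{9}$$

Let $S$ be tail-observable in the true model. By Fubini's theorem, for almost every $z$, condition (1) holds almost surely at $z+\xi$. For such $z$, equation (9) and Lemma 2(a) give
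$$E\,\ell_n(z+\xi)=\ell'_n(z)\le\sqrt e\,e^{nw\cdot f'_S(z)}.$$
By Lemma 2(c), $w\cdot f_S(z+\xi)\le w\cdot f'_S(z)$ almost surely. Taking $w=\pm e_d$ for $d\in S$, we obtain
$$f_S(z+\xi)=f'_S(z)\quad\text{almost surely, for almost every }z.\tag{10}$$

Take $S=O$. If $c_i<0$, then (10) and continuity make $f_O$ constant in the $i$th coordinate, contradicting the rank condition. Hence $c=0$.

Now (10) with $S=\{d\}$ gives $f'_d=f_d$ almost everywhere, for every $d$. Equation (9) then gives $\rho'_S=\rho_S$ almost everywhere, for every block $S$. Undoing the relabelling proves the proposition on each of the countably many sets in Lemma 4. ∎

## Appendix E. Proof of Proposition 3

**(a)** Choose $\delta$ so that $\delta\cdot t(z)=z_1$, and let $a=0$. Equation (6) then says that each prior has $\mu_1=-v_1/2$. Under the tilted priors, the mean of $t(Z)$ is $\nabla\Lambda(\eta+\delta)$. It ranges over the parabolic arc $(v_1/2,\ v_1+v_1^2/4)$ times an open subset of $\mathbb R^{2H-2}$.

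We can therefore choose $2H+1$ such priors with affinely independent tilted means. The Jacobian of (6) in $(\delta,a)$ has rows $(\nabla\Lambda(\eta_j+\delta),-1)$, so it is invertible. By the implicit function theorem, (6) has a solution with $\delta\ne0$ for every nearby tuple of priors.

For any such tuple, put $\chi=e^{\delta\cdot t-a}$ and $p'_u=\chi p_u$. These are again Gaussian priors. For $r\ne0$ let
$$\pi(r\mid x,z)=2^{-D}\min\{1,\chi(z)\},\qquad\pi'(r\mid x,z)=2^{-D}\min\{1,1/\chi(z)\},$$
and give the remaining mass to $r=0$. Then $p_u\pi=p'_u\pi'$ for $r\ne0$, so the models are equivalent. Both mechanisms are positive and do not depend on $x$, so they satisfy (1). The laws of $X$ differ because $p'_u\ne p_u$, and both $f$ and Gaussian convolution are injective.

**(b)** Let $m_*=f(z_*)$ lie in the interior of the convex hull. There are points $z_1,\dots,z_L\ne z_*$ and $\kappa>0$ with
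$$\max_l\ x\cdot(f(z_l)-m_*)\ge3\kappa|x|\quad\text{for all }x.$$
Let $l(x)$ be the first maximizing index. Choose small balls $B_l$ around $z_l$ on which $|f-f(z_l)|\le\kappa$. Choose a ball $B_0$ around $z_*$, disjoint from them, on which $|f-m_*|\le\kappa/2$.

Let $b\ge0$ be a nonzero smooth function supported in $B_0$, and put $f_\epsilon=f+\epsilon b\,e_1$. This changes $E[X_1\mid U]$. Let $p_1,\dots,p_N$ be the distinct priors, and define
$$\Delta_j(x)=\int p_j(z)\big[\varphi(x-f(z))-\varphi(x-f_\epsilon(z))\big]\,dz.$$
For $|m-m_*|\le\kappa$ and $z\in B_{l(x)}$, we have $\varphi(x-m)\le Ce^{-\kappa|x|}\varphi(x-f(z))$. For small $\epsilon$, the mean value theorem therefore gives
$$|\Delta_j(x)|\le C\epsilon(1+|x|)e^{-\kappa|x|}\varphi(x-f(z))\qquad(z\in B_{l(x)}).\tag{11}$$

Distinct Gaussian densities are linearly independent, and by analyticity they remain so on every ball. So there are bounded functions $\psi_{jl}$ supported in $B_l$ with $\int\psi_{jl}\,p_k=\mathbf 1\{j=k\}$. For $r\ne0$ set
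$$\pi'(r\mid x,z)=2^{-D}\Big[1+\sum_j\frac{\Delta_j(x)\,\psi_{j,l(x)}(z)}{\varphi(x-f(z))}\Big],$$
and give the remaining mass to $r=0$. By (11), $\pi'=2^{-D}+O(\epsilon)$ uniformly. Since $f_\epsilon=f$ on each $B_l$, for $r\ne0$ we have
$$\int p_k\,\varphi(x-f_\epsilon)\,\pi'(r\mid x,z)\,dz=2^{-D}\int p_k\,\varphi(x-f)\,dz.$$
The probabilities of $r=0$ then agree as well, so the models are equivalent.

**(c)** We apply the example of [4] conditionally on $z$. Take any prior and decoder that satisfy the other assumptions. Let $R_2,\dots,R_D$ be independent fair coins, and observe $X_1$ with probability
$$q=\operatorname{sigmoid}\big(a(x_1-f_1(z))-a^2/2\big).$$
In the fitted model, replace $f_1$ by $f_1+a$ and $q$ by $1-q$. Since
$$\varphi(x_1-f_1)\,q=\varphi(x_1-f_1-a)\,(1-q),$$
the models are equivalent. Both satisfy the weakened overlap condition, and their means differ.

**(d)** Let $H=D=1$ and $f(z)=z$. Let $U$ have a density on $\mathbb R^2$, with $\mu=U_1$ and $v=e^{U_2}$, and let $R$ be a fair coin.

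In the fitted model, make $f'(Z')\mid U\sim N(\mu,v+\frac12)$. This can be done with $H'=1$ and $v'=v+\frac12$, which violates only C3. It can also be done with an extra $N(0,\frac12)$ latent coordinate and $f'(z')=z'_1+z'_2$, which violates only $H'\le H$. Set
$$\pi'(1\mid x,z')=2^{-1/2}e^{-(x-f'(z'))^2/2}.$$
Then $\varphi(x-f')\,\pi'$ is one half of the $N(f',\frac12)$ density. In both models, the subprobability density of the observed values is therefore one half of the $N(\mu,v+1)$ density. However, the conditional variance of $X$ is $v+1$ in the true model and $v+\frac32$ in the fitted one. ∎
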